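# On a short proof of the diffusion approximation of stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Hu, Li, Li and Liu that Stochastic Gradient Descent (SGD) for a nonconvex loss is approximated by a diffusion process with weak order 2 on finite time intervals. The proofs known to us bound high derivatives of a Markov semigroup and expand one step of the diffusion to second order. We give a proof that does neither. We compare each of the two processes with the deterministic gradient flow, using Itô's formula for the diffusion and Taylor's formula for SGD. The two resulting formulas give first order accuracy, and substituting this back into them gives second order accuracy. The noise may be degenerate, and the smoothness assumptions are weaker than the original ones.

## 1 Introduction

Stochastic Gradient Descent (SGD) with a small step size $\eta$ is often studied through a stochastic differential equation (SDE) with noise of size $\sqrt\eta$. For a suitably corrected drift, the expectations of a smooth test function under the two dynamics differ by $O(\eta^2)$ on any fixed time interval. This SDE was introduced by Li, Tai and E [8]. We are concerned with the form of the approximation theorem given by Hu, Li, Li and Liu [6, Theorem 1].

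Several proofs are available. They show that one step of SGD and one step of the diffusion agree up to $O(\eta^3)$, and then add up these errors using derivative bounds for one of the two Markov semigroups. In [6], the bound is a $C^6$ estimate, uniform in $\eta$, for a possibly degenerate Kolmogorov equation, and it is asserted without proof. Such estimates need care because the square root of the noise covariance need not be differentiable. This is handled by mollification in [9] and by passing to a cylindrical noise in [5]; see also [7].

The simplest proof we know is that of Feng, Li and Liu [3, Theorem 2.2]. It propagates six derivatives through the SGD semigroup instead. It then expands the diffusion semigroup $e^{\eta L}$ through the fourth order operator $L^2$, with a remainder involving $L^3$, and concludes by the $L^\infty$ contraction of $e^{tL}$.

In this paper, neither Markov semigroup is differentiated, and the diffusion is not expanded over a step. The generator has the form $L=A+\eta R$, where $A$ generates the gradient flow. If the test function is transported along this flow, Itô's formula expresses the effect of $\eta R$ exactly, and Taylor's formula produces the same operator $R$ for SGD. The terms containing $R$ already carry a factor $\eta$, so we only need to evaluate them to first order. The only regularity result required is the smooth dependence of an ordinary differential equation (ODE) on its initial value.

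The ingredients have precedents. Feeding a first order estimate back into an error formula is the device of Talay and Tubaro [12], and similar expansions around an ODE occur in mean field theory [4]. Feng et al. [2] use the splitting $L=A+\eta R$ to expand the Kolmogorov equation formally. Under local strong convexity, they prove that the first two terms approximate SGD uniformly in time. Ankirchner and Perko [1] compute the term of order $\eta$ in the error between SGD and the gradient flow; see also [10]. Thus the expansion (3.10) below is known for SGD. Our observation is that the same short argument applies to the diffusion, and that the two halves together prove the second order theorem without any regularity theory for either process.

Our subject is the approximation theorem only. The exit time results in [6], which are deduced there from the theories of Freidlin–Wentzell and Kifer, are not treated here.

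Section 2 fixes the setting and recalls what we need about the gradient flow. Section 3 contains the theorem, its proof, and an example not covered by the original assumptions.

## 2 Background

Let $f(\mathbf x;\zeta)$, $\mathbf x\in\mathbb R^d$, be a stochastic loss function, and put

$$F(\mathbf x)=\mathbb E f(\mathbf x;\zeta),\qquad \mathbf\Sigma(\mathbf x)=\operatorname{var}\big(\nabla f(\mathbf x;\zeta)\big).$$

Given $\mathbf x^0\in\mathbb R^d$, a step size $\eta\in(0,1]$ and independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$, the SGD iterates are

$$\mathbf x^{k+1}=\mathbf x^k-\eta\nabla f(\mathbf x^k;\zeta_{k+1}).\tag{2.1}$$

We write $\|u\|_{C^m}=\sum_{|\alpha|\le m}\sup|D^\alpha u|$, and $C_b^m$ for the set of $C^m$ functions for which this norm is finite. We assume that, for some $K<\infty$,

$$\mathbb E\nabla f(\mathbf x;\zeta)=\nabla F(\mathbf x),\qquad \|\nabla F\|_{C^5}+\|\mathbf\Sigma\|_{C^3}+\sup_{\mathbf x}\mathbb E|\nabla f(\mathbf x;\zeta)|^3\le K.\tag{2.2}$$

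The hypothesis of [6, Theorem 1] is $\sup_\zeta\|f(\cdot\,;\zeta)\|_{C^7}<\infty$. It implies (2.2) by differentiation under the expectation.

**Notational Conventions** A time $T>0$ is fixed. The letter $C$ and the constants in $O(\cdot)$ depend only on $d$, $K$ and $T$. For matrices, $M:N=\sum_{i,j}M_{ij}N_{ij}$.

Let $\mathbf Y_t(\mathbf x)$ be the gradient flow, defined by

$$\partial_t\mathbf Y_t(\mathbf x)=-\nabla F(\mathbf Y_t(\mathbf x)),\qquad \mathbf Y_0(\mathbf x)=\mathbf x.$$

We set $A=-\nabla F\cdot\nabla$, and for any function $\varphi$ we write $\varphi_t=\varphi\circ\mathbf Y_t$. The following lemma is standard.

**Lemma 1.** *Let $\varphi\in C_b^m$ with $1\le m\le5$. Then $\varphi_t(\mathbf x)$ is $C^m$ in $(t,\mathbf x)$, and*

$$\partial_t\varphi_t=A\varphi_t,\qquad \|\varphi_t\|_{C^m}\le C\|\varphi\|_{C^m}\quad(0\le t\le T).\tag{2.3}$$

*Proof.* The flow of a bounded $C^5$ vector field exists for all times, is $C^5$ in $(t,\mathbf x)$, and its derivatives satisfy the differentiated equations [13, Theorems 2.10 and 6.1]. Thus, for $1\le|\alpha|\le5$,

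$$\partial_tD^\alpha\mathbf Y_t=-\nabla^2F(\mathbf Y_t)\,D^\alpha\mathbf Y_t+p_\alpha,$$

where $p_\alpha$ is a polynomial in the $D^\beta\mathbf Y_t$ with $1\le|\beta|<|\alpha|$, whose coefficients are bounded by (2.2). Grönwall's inequality and induction on $|\alpha|$ give $|D^\alpha\mathbf Y_t|\le C$, and the bound in (2.3) follows by the chain rule. The equation in (2.3) follows by differentiating $\varphi_{t+r}=\varphi_t\circ\mathbf Y_r$ at $r=0$. □

## 3 Diffusion approximation via the gradient flow

In this section we prove the approximation theorem and then illustrate its assumptions with an example.

### 3.1 The second order approximation

The approximating SDE is

$$d\boldsymbol X(s)=b(\boldsymbol X(s))\,ds+\sqrt\eta\,\mathbf S(\boldsymbol X(s))\,d\boldsymbol B(s),\qquad \boldsymbol X(0)=\mathbf x^0,\tag{3.1}$$

where $\boldsymbol B$ is a standard Brownian motion in $\mathbb R^d$ and

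$$b=-\nabla F-\tfrac14\eta\nabla|\nabla F|^2,\qquad \mathbf S=\sqrt{\mathbf\Sigma}.$$

A positive semidefinite matrix function of class $C_b^2$ has a Lipschitz square root [11, Theorem 5.2.3], so (3.1) has a unique strong solution. The proof below does not use this fact, since it applies to any weak solution.

We recall the notion of accuracy used in [6].

**Definition 1.** *The process $\boldsymbol X$ approximates $\{\mathbf x^n\}$ with weak order $p$ if, for each $\varphi\in C_b^{2(p+1)}$, the quantity $\eta^{-p}\max_{n\eta\le T}|\mathbb E\varphi(\mathbf x^n)-\mathbb E\varphi(\boldsymbol X(n\eta))|$ stays bounded as $\eta\to0$.*

The generator of (3.1) is $A+\eta R$, where

$$Ru=\tfrac12\mathbf\Sigma:\nabla^2u-\tfrac14\nabla|\nabla F|^2\cdot\nabla u.$$

Since $A^2u=\nabla F\nabla F^T:\nabla^2u+\tfrac12\nabla|\nabla F|^2\cdot\nabla u$, we have

$$\mathbb E\big[\nabla f\,\nabla f^T\big]:\nabla^2u=A^2u+2Ru.\tag{3.2}$$

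This identity is the reason for the choice of $b$ and $\mathbf S$. The following statement contains [6, Theorem 1].

**Theorem 1.** *Assume (2.2), which holds in particular if $\sup_\zeta\|f(\cdot\,;\zeta)\|_{C^7}<\infty$. Then for all $\varphi\in C_b^5$, $\mathbf x^0\in\mathbb R^d$, $\eta\in(0,1]$ and integers $0\le n\le T/\eta$,*

$$\big|\mathbb E\varphi(\mathbf x^n)-\mathbb E\varphi(\boldsymbol X(n\eta))\big|\le C\|\varphi\|_{C^5}\,\eta^2.\tag{3.3}$$

*Hence the solution of (3.1) approximates SGD with weak order 2.*

*Proof.* Write $\mathbf y(s)=\mathbf Y_s(\mathbf x^0)$ and $s_k=k\eta$. In the first two steps, $\varphi$ is any function in $C_b^3$.

*Step 1: the diffusion.* For $t\le T$, apply Itô's formula to $s\mapsto\varphi_{t-s}(\boldsymbol X(s))$. By (2.3), the time derivative cancels the part $A$ of the generator, and the stochastic integral has a bounded integrand. Therefore

$$\mathbb E\varphi(\boldsymbol X(t))=\varphi(\mathbf y(t))+\eta\int_0^t\mathbb E\,(R\varphi_{t-s})(\boldsymbol X(s))\,ds.\tag{3.4}$$

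*Step 2: SGD.* For $u\in C_b^3$, Taylor's formula in $\eta$ and (2.2) give

$$\begin{aligned}
\mathbb E\,u(\mathbf x-\eta\nabla f(\mathbf x;\zeta))&=u+\eta Au+\tfrac12\eta^2\,\mathbb E[\nabla f\,\nabla f^T]:\nabla^2u+O(\eta^3\|u\|_{C^3}),\\
u(\mathbf Y_\eta(\mathbf x))&=u+\eta Au+\tfrac12\eta^2A^2u+O(\eta^3\|u\|_{C^3}),
\end{aligned}$$

with the right sides evaluated at $\mathbf x$. Subtracting and using (3.2), we get

$$\mathbb E\,u(\mathbf x-\eta\nabla f(\mathbf x;\zeta))-u_\eta(\mathbf x)=\eta^2Ru(\mathbf x)+O(\eta^3\|u\|_{C^3}).\tag{3.5}$$

Let $t=s_n\le T$ and $0\le k<n$. Take $u=\varphi_{t-s_{k+1}}$ and $\mathbf x=\mathbf x^k$ in (3.5). Since $\zeta_{k+1}$ is independent of $\mathbf x^k$, the expectation of the left side is $\mathbb E\varphi_{t-s_{k+1}}(\mathbf x^{k+1})-\mathbb E\varphi_{t-s_k}(\mathbf x^k)$. These differences telescope, so

$$\mathbb E\varphi(\mathbf x^n)=\varphi(\mathbf y(t))+\eta^2\sum_{k=0}^{n-1}\mathbb E\,(R\varphi_{t-s_{k+1}})(\mathbf x^k)+O(\eta^2\|\varphi\|_{C^3}).\tag{3.6}$$

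*Step 3: substitution.* By (2.3), $|R\varphi_r|\le C\|\varphi\|_{C^3}$ for $0\le r\le T$. So (3.4) and (3.6) show that, for every $\psi\in C_b^3$ and all $s,s_k\in[0,T]$,

$$\mathbb E\psi(\boldsymbol X(s))=\psi(\mathbf y(s))+O(\eta\|\psi\|_{C^3}),\qquad \mathbb E\psi(\mathbf x^k)=\psi(\mathbf y(s_k))+O(\eta\|\psi\|_{C^3}).\tag{3.7}$$

Now let $\|\varphi\|_{C^5}\le1$ and $t=s_n\le T$. By (2.2) and (2.3), $\|R\varphi_r\|_{C^3}\le C$. We may therefore apply (3.7), with $\psi=R\varphi_r$, to the expectations on the right sides of (3.4) and (3.6). With $h(r,s)=(R\varphi_{t-r})(\mathbf y(s))$, this gives

$$\mathbb E\varphi(\boldsymbol X(t))=\varphi(\mathbf y(t))+\eta\int_0^th(s,s)\,ds+O(\eta^2),\tag{3.8}$$

$$\mathbb E\varphi(\mathbf x^n)=\varphi(\mathbf y(t))+\eta\sum_{k=0}^{n-1}\eta\,h(s_{k+1},s_k)+O(\eta^2).\tag{3.9}$$

The derivatives $\partial_rh=-(RA\varphi_{t-r})(\mathbf y(s))$ and $\partial_sh=(AR\varphi_{t-r})(\mathbf y(s))$ are bounded by $C$ on $[0,t]^2$. Hence the Riemann sum in (3.9) differs from the integral in (3.8) by $O(\eta)$, which proves (3.3). □

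**Remarks**

(i) The proof also identifies the common value of the two expectations. For $\varphi\in C_b^5$ and $t=n\eta\le T$, both equal

$$\varphi(\mathbf y(t))+\eta\int_0^t(R\varphi_{t-s})(\mathbf y(s))\,ds+O(\eta^2\|\varphi\|_{C^5}).\tag{3.10}$$

(ii) The diffusion enters only through the exact identity (3.4). We use neither its Markov property, nor moment bounds for its increments, nor its dependence on the initial point.

(iii) Step 1 remains valid if $R$ is replaced by $\tfrac12\mathbf\Sigma:\nabla^2$. So (3.7) also holds for the SDE without the drift correction, which is the one analyzed in the later sections of [6]. That SDE therefore has weak order 1.

(iv) We have not tried to minimize the smoothness of the test function. We use five derivatives, against six in [3, 6]. The longer arguments of [5] and [9] need four and three, under their respective assumptions.

### 3.2 An example with nonsmooth sample losses

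The argument of [3] differentiates the random map $\mathbf x\mapsto\mathbf x-\eta\nabla f(\mathbf x;\zeta)$ six times. The proof above never differentiates this map, and (2.2) asks for smoothness only of the mean and covariance of the stochastic gradient.

For instance, consider the estimation of a median. Take $d=1$ and $f(x;\zeta)=|x-\zeta|$, where $\zeta$ is standard normal with distribution function $\Phi$. For each $x$, the stochastic gradient is almost surely $\operatorname{sign}(x-\zeta)$, and

$$F'(x)=\mathbb E\operatorname{sign}(x-\zeta)=2\Phi(x)-1,\qquad \Sigma(x)=4\Phi(x)\big(1-\Phi(x)\big).$$

These functions are bounded together with all their derivatives, and the stochastic gradient is bounded by 1. Thus (2.2) holds and Theorem 1 applies, although every sample gradient is discontinuous in $x$.
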